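# The exact uniform error of the kernel conditional distribution estimator for noncausal Markov random fields, without mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the kernel estimator of the distribution of a pixel given its neighbors, which is used to resample textures. The field is Markov, with values in $[0,1]$, a positive, continuous and translation invariant one point conditional density, and a Lipschitz conditional distribution function. For polynomially decreasing bandwidths, we obtain the exact almost sure equivalent of the uniform stochastic error, boundary included. If the conditional distribution function is continuously differentiable in the neighbors, we also obtain the exact contribution of the bias. We then construct simultaneous confidence bands by a Gaussian simulation whose calibration error is polynomially small. When the conditioning set contains the Markov neighborhood, no mixing, ergodicity or stationarity is needed. Other conditioning sets are covered for stationary fields satisfying a moment inequality.

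## 1 Introduction

Many texture synthesis algorithms draw each new pixel from an estimate of its law given the surrounding pixels, computed from a single image. Efros and Leung (1999) [12] do this sequentially, while Paget and Longstaff (1998) [19] use a noncausal Markov random field and the Gibbs sampler. Since the synthesis may visit any configuration of neighbors, the relevant error is the uniform one.

Levina and Bickel (2006) [17] proved the uniform consistency of a kernel estimator of the conditional distribution function. Truquet [21, Theorem 2] gave a convergence rate for stationary $\alpha$-mixing Markov random fields. With $n$ pixels and $v$ neighbors, his bound is $O(n^{-\gamma})$ almost surely, where $\gamma$ depends on the mixing rate and is always below $1/(2v+2)$. In [22] he studied the associated bootstrap under Dobrushin's condition.

More is known in other settings. For sufficiently mixing fields, kernel density and regression estimators have the same uniform rates as for independent data [3, 4]. For independent data, following Stute [20], exact almost sure constants were found on compact sets inside the support of the covariates [13, 24]. Gaussian and bootstrap approximations of maximal deviations are available for independent data [5, 6], mixing autoregressions [18] and mixing fields [16]. Fang and Koike [14] treat exchangeable pairs, with a deterministic target covariance.

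Markov random fields, however, need not be mixing. When several phases exist, the frequencies of local patterns, and hence the variance of the estimator, can remain random in the limit. Two classical ideas work in this situation. Besag's coding [2] yields deviation inequalities, as in Csiszár and Talata [9], but it loses the constants. Conditional centering yields central limit theorems for a single studentized sum (Comets and Janžura [8], Deb [10]), but the uniform error is a maximum of polynomially many sums.

Our aim is to replace Truquet's bound by the exact size of the error and an approximation of its law, while removing mixing and stationarity. The best rate of the estimator is $(\log n/n)^{1/(v+2)}$. This order is the expected one, and the upper bound follows from coding. Our main contributions are the following.

- We compute the exact constant (Theorem 2). It depends on the phase and results from a competition between the faces of the cube $[0,1]^v$.
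- We show that the quantiles of the stochastic error can be simulated as if the neighborhoods were a fixed design (Theorem 3).

Both rest on a Gaussian comparison for maxima in which the covariance and the threshold are random (Theorem 4).

Section 2 presents the estimator, the assumptions and the results. Section 3 gives consequences and examples. The proofs occupy Sections 4 and 5.

## 2 The kernel estimator of the local conditional distribution

### 2.1 Principle

Let $X=\{X_t,\ t\in\mathbb Z^2\}$ take its values in $S=[0,1]$. Our notation is as follows.

- $\mathcal N_o=\{j\in\mathbb Z^2:0<\|j\|_\infty\le o\}$, $v=|\mathcal N_o|$, and $\partial\Lambda=(\Lambda+\mathcal N_o)\setminus\Lambda$.
- $A\subset\mathbb Z^2\setminus\{0\}$ is finite and nonempty, $a=|A|$, $A_0=A\cup\{0\}$ and $Y_t=X_{t+A}$.
- The field is observed on $\{1,\dots,T_1\}\times\{1,\dots,T_2\}$, and $T\to\infty$ means $T_1\wedge T_2\to\infty$.
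- $I_T$ is the rectangle of sites $t$ such that $t+A_0$ is observed, and $n=|I_T|\sim T_1T_2$. Unless otherwise indicated, sums over $t$ run over $I_T$.

For a kernel $W$ and a bandwidth $b=b_T$, put
$$K_t(y)=W\Big(\frac{y-Y_t}{b}\Big),\qquad w_t(y)=\frac{K_t(y)}{\sum_sK_s(y)},\qquad m=nb^a,\qquad \ell=\sqrt{\frac{\log n}{m}},$$
with $0/0=0$. The estimator of $F(x|y)=\mathbb P(X_t\le x\mid Y_t=y)$ and its natural centering are
$$F_T(x|y)=\sum_tw_t(y)\mathbf 1_{X_t\le x},\qquad \bar F_T(x|y)=\sum_tw_t(y)F(x|Y_t).$$
The total error and the stochastic error are
$$\Delta_T=\sup_{S\times S^a}|F_T-F|,\qquad \Delta_T^\circ=\sup_{S\times S^a}|F_T-\bar F_T|.$$

### 2.2 The known rate and our assumptions

The result that we improve assumes stationarity and polynomial $\alpha$-mixing with a parameter $\tau>2$ (A1), and a compact support (A2). It also requires continuous positive joint and conditional densities, with $\int_{-\infty}^xf_{X,Y}(z,y)\,dz$ Lipschitz in $y$ (A3). The kernel is positive, bounded, symmetric and Lipschitz, with a first moment (A4).

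**Theorem 1 (Theorem 2 in [21]).** *Let $X$ be a Markov random field satisfying (A1)–(A4), with $Y_t=X_{t+\mathcal N_o}$. If $b$ is of order $n^{-\delta}$ with $\delta=\frac{\tau-2}{2(v+1)(\tau+v+2)}$, then $\Delta_T=O(n^{-\gamma})$ a.s. for every $\gamma<\delta$.*

We work under the following assumptions.

**(H1)** There is a continuous function $p:S\times S^{\mathcal N_o}\to[1/M,M]$, which is a probability density in its first argument, such that for every $t$ the law of $X_t$ given $(X_s)_{s\ne t}$ has density $p(\cdot|X_{t+\mathcal N_o})$.

**(H2)** $W\ge0$ is bounded and Lipschitz, $W(0)>0$ and $\int\|z\|W(z)\,dz<\infty$. Moreover $b\sim b_0n^{-\delta}(\log n)^{\delta'}$, with $b_0>0$, $0<\delta<1/a$ and $\delta'\in\mathbb R$.

**(H3)** One of the following holds.

- **(a)** $\mathcal N_o\subset A$.
- **(b)** $X$ is stationary, and there are $\tau>2$ and $H$ with $0\le H-\frac12<\delta a(\frac12-\frac1\tau)$ such that, for all finite $\Lambda$, all Borel $\psi:S^\Lambda\to[-1,1]$ and all rectangles $I$,
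$$\mathbb E\Big|\sum_{t\in I}\big(\psi(X_{t+\Lambda})-\mathbb E\psi(X_\Lambda)\big)\Big|^\tau\le C_\Lambda|I|^{\tau H}.$$

In both cases the law of $X_t$ given $Y_t=y$ has a continuous density $\varphi(x|y)$ that does not depend on $t$ (in case (b), by Lemma 1 below). We use the corresponding version of $F$.

**(H4)** $|F(x|y)-F(x|y')|\le L\|y-y'\|$ for all $x,y,y'$.

When the support is an interval, (A2)–(A4) and the Markov property in Theorem 1 imply (H1)–(H4) with case (a). Assumption (A1) is then not needed at all: $X$ may be any field with conditional density $p$.

Case (b) serves other conditioning sets, such as the causal ones of [17]. With $H=1/2$ it is the moment inequality (4.1) of [21] for bounded local functions, and it places no further restriction on $\delta$. Values $H>1/2$ allow long range dependence.

### 2.3 The exact uniform error

By Lemma 1 below, the law of $Y_t$ given the field outside $t+A$ has a density $\rho_A(\cdot|X_{t+\partial A})$. The part of the design density is played by the random function
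$$f_T(y)=\frac1n\sum_t\rho_A(y|X_{t+\partial A}).$$
The functions $f_T$ are equicontinuous and take their values in $[M^{-a},M^a]$. We do not require them to converge.

A *face* $\Phi$ of $S^a$ is obtained by fixing some coordinates, possibly none or all, at $0$ or $1$. Let $\mathcal D(\Phi)$ be the family of sets $D=\prod_iD_i\subset\mathbb R^a$ where, for some numbers $\theta_i\ge0$,
$$D_i=\begin{cases}\mathbb R&\text{if coordinate $i$ is free,}\\ (-\infty,\theta_i]&\text{if it is fixed at }0,\\ [-\theta_i,\infty)&\text{if it is fixed at }1.\end{cases}$$
These sets describe how the kernel is truncated near $\Phi$. Put
$$V(D)=\frac{\int_DW^2}{(\int_DW)^2},\qquad \mu(D)=\frac{\int_DzW(z)\,dz}{\int_DW},\qquad V_\Phi=\sup_{D\in\mathcal D(\Phi)}V(D).$$
For a continuous function $h:S\times S^a\to\mathbb R^a$, define
$$\Gamma_T(h)=\max_\Phi\ \sup_{D\in\mathcal D(\Phi)}\ \sup_{x\in S,\,y\in\Phi}\left\{b\,|h(x,y)\cdot\mu(D)|+\sqrt{\frac{2\dim(\Phi)\,V(D)\,F(x|y)(1-F(x|y))\log(1/b)}{m\,f_T(y)}}\right\}.$$

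**Theorem 2.** *Under (H1)–(H4), the following hold almost surely as $T\to\infty$.*

1. *$\Delta_T=O(b+\ell)$.*
2. *We have*
$$\sqrt{\frac{nb^a}{\log(1/b)}}\;\Delta_T^\circ-\kappa(f_T)\longrightarrow0,\qquad\text{where}\quad\kappa(f)^2=\max_\Phi\frac{\dim(\Phi)\,V_\Phi}{2\min_\Phi f}.$$
*If $nb^{a+2}/\log n\to0$, the same holds for $\Delta_T$.*
3. *If $\nabla_yF$ exists and is continuous on $S\times S^a$, then $\Delta_T=\Gamma_T(\nabla_yF)+o(b+\ell)$.*

### 2.4 The law of the error and confidence bands

Let $(B_t)$ be independent Brownian bridges, independent of $X$. Let $q_\alpha$ be the conditional $\alpha$-quantile, given $X$, of
$$\Delta_T^*=\sup_{u\in[0,1],\,y\in S^a}\Big|\sum_tw_t(y)B_t(u)\Big|.$$
This quantile depends only on the observed weights, so it can be simulated.

**Theorem 3.** *Under (H1)–(H4), there are $C,c>0$ such that the following hold for all large $T$ and all $\alpha\in(0,1)$.*

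1. *$|\mathbb P(\Delta_T^\circ\le q_\alpha)-\alpha|\le Cn^{-c}$.*
2. *If $\delta>1/(a+2)$, then $|\mathbb P(\Delta_T\le q_\alpha)-\alpha|\le Cn^{-c}$.*
3. *With probability at least $\alpha-Cn^{-c}$,*
$$|F_T(x|y)-F(x|y)|\le q_\alpha+L\sum_tw_t(y)\|Y_t-y\|\qquad\text{for all }(x,y)\in S\times S^a.$$
*For fixed $\alpha$, the right-hand side is almost surely $O(b+\ell)$, uniformly in $y$.*

*In case (a) of (H3), the constants depend only on $A,o,M,L,W$ and the bandwidth sequence.*

In case (a), the bands are therefore valid uniformly over all phases. We have not tried to optimize $c$.

## 3 Consequences and examples

### 3.1 The optimal bandwidth

For $b\sim b_0(\log n/n)^{1/(a+2)}$, Theorem 2 gives $\Delta_T=O((\log n/n)^{1/(a+2)})$. With the eight nearest neighbors, the exponent is $1/10$, whereas it is below $1/18$ in Theorem 1.

If $X$ is stationary, the multiparameter ergodic theorem for bounded functions [25] and equicontinuity show that $f_T$ converges uniformly, almost surely, to a possibly random limit $f_\infty$. If $X$ is also ergodic, $f_\infty$ is the density of $Y_0$. Part 3 of Theorem 2 then gives a limit.

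**Corollary 1.** *Assume (H1)–(H4), with $X$ stationary, $\nabla_yF$ continuous and $b\sim b_0(\log n/n)^{1/(a+2)}$. Then, almost surely,*
$$\Big(\frac n{\log n}\Big)^{\frac1{a+2}}\Delta_T\to\max_\Phi\sup_{D\in\mathcal D(\Phi)}\sup_{x\in S,\,y\in\Phi}\left\{b_0|\nabla_yF(x|y)\cdot\mu(D)|+\sqrt{\frac{2\dim(\Phi)V(D)F(x|y)(1-F(x|y))}{(a+2)\,b_0^a\,f_\infty(y)}}\right\}.$$

No other kernel or bandwidth satisfying (H2) improves this rate in general. Take $A=\mathcal N_o$ and $p(x|y)\propto\exp(\vartheta x\sum_jy_j)$ with $\vartheta\ne0$, which is the conditional density of a Gibbs field with a pair interaction. Every partial derivative in $y$ of $F(1/2|y)$ at the vertex $y=0$ equals $-\vartheta/8$, and every coordinate of $\mu((-\infty,0]^a)$ is negative. Hence $\Gamma_T(\nabla_yF)\ge c\max(b,\ell)$. Since $b^a\ell^2=\log n/n$, we obtain
$$\liminf_{T\to\infty}\,(n/\log n)^{1/(a+2)}\Delta_T>0\quad\text{a.s.}$$
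This lower bound concerns $F_T$ and is not a minimax statement. Estimators that exploit a factorization over cliques are a separate question; see [23] for independent images.

### 3.2 The Gaussian kernel

Let $W$ be the standard Gaussian density and let $\mathcal P$ be the standard normal distribution function. A fixed coordinate multiplies $V(\mathbb R^a)=(4\pi)^{-a/2}$ by $\mathcal P(\sqrt2\theta)/\mathcal P(\theta)^2$. This factor equals $2$ at $\theta=0$. It never exceeds $2$, since by concavity
$$\mathcal P(\sqrt2\theta)\le\tfrac12+\sqrt2\big(\mathcal P(\theta)-\tfrac12\big)\le2\mathcal P(\theta)^2.$$
Thus $V_\Phi=2^{a-\dim\Phi}(4\pi)^{-a/2}$. For independent uniform pixels and $a\ge2$,
$$\kappa(1)^2=(4\pi)^{-a/2}\max_{0\le j\le a}j\,2^{a-j-1}=2^{a-2}(4\pi)^{-a/2}.$$
The maximum is attained on the edges and on the two-dimensional faces. For $a=8$, the constant $\kappa(1)$ is four times the value given by the interior term $j=a$. A similar competition between faces is known for the largest nearest-neighbor link in a cube [11].

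## 4 Annex

Throughout, $T$ is large, and $C,c$ are positive constants that may change from line to line. We write $\mathbb P^*,\mathbb E^*$ for probability and expectation given $X$.

A property holds *with high probability* (w.h.p.) if it fails with probability at most $Cn^{-3}$. At most $n$ values of $T$ satisfy $|I_T|=n$, so such a property holds almost surely for all large $T$.

We use four facts about centered separable Gaussian processes. The first three are in [1], and the last is Nazarov's inequality [7].

- **(G1)** If $\mathcal N(\varepsilon)$ is the covering number for the canonical distance $d_G$, then $\mathbb E\sup_{d_G(s,t)\le r}|G_s-G_t|\le C\int_0^r\sqrt{\log(1+\mathcal N(\varepsilon))}\,d\varepsilon$.
- **(G2)** If the variances are at most $\sigma^2$, $d$ is deterministic and $\Theta=\sup|G+d|$ is finite, then $\mathbb P(\pm(\Theta-\mathbb E\Theta)>u)\le e^{-u^2/2\sigma^2}$ for $u>0$.
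- **(G3)** If $d_G\ge d_{G'}$, then $\mathbb E\max G\ge\mathbb E\max G'$.
- **(G4)** If $G_1,\dots,G_J$ have variances at least $\sigma^2$, then $\mathbb P(z<\max_jG_j\le z+\varepsilon)\le\varepsilon(\sqrt{2\log J}+2)/\sigma$.

### 4.1 Preliminary lemmas

**Lemma 1.** *For each finite $\Lambda$ there is a Borel function $\rho_\Lambda(x|\omega)\in[M^{-|\Lambda|},M^{|\Lambda|}]$ such that, for every $t$, the law of $X_{t+\Lambda}$ given the field outside $t+\Lambda$ has density $\rho_\Lambda(\cdot|X_{t+\partial\Lambda})$. The functions $\rho_\Lambda(\cdot|\omega)$, $\omega\in S^{\partial\Lambda}$, are equicontinuous.*

**Proof of Lemma 1.** Let $P_\omega(x,x')$ be the transition density of one sweep of the Gibbs sampler on $\Lambda$, with boundary condition $\omega$. It is a product of $|\Lambda|$ values of $p$, so it satisfies the stated bounds and is uniformly continuous. By Doeblin's theorem it has a unique invariant law, with density $\rho_\Lambda(\cdot|\omega)=\lim_kP_\omega^k(0,\cdot)$. The identity $\rho_\Lambda(x'|\omega)=\int\rho_\Lambda(x|\omega)P_\omega(x,x')\,dx$ gives the bounds and the equicontinuity.

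By (H1), a sweep of $t+\Lambda$ preserves the law of $X$, and it leaves the other sites unchanged. So the conditional law of $X_{t+\Lambda}$ given those sites is almost surely invariant for $P_{X_{t+\partial\Lambda}}$. □

The next lemma is the coding argument of [2, 9].

**Lemma 2.** *Let $\Lambda$ and $I$ be finite, let $\psi:S^\Lambda\to[-1,1]$ be Borel, and let $\lambda>0$. With probability at least $1-Ce^{-\lambda}$,*
$$\Big|\sum_{t\in I}\Big(\psi(X_{t+\Lambda})-\int\psi\,\rho_\Lambda(\cdot|X_{t+\partial\Lambda})\Big)\Big|\le C\Big(\sqrt{\lambda|I|\textstyle\int\psi^2}+\lambda\Big).$$
*If $\psi\ge0$, then on the same event $\sum_{t\in I}\psi(X_{t+\Lambda})\le C(|I|\int\psi+\lambda)$. The constants depend only on $\Lambda,o,M$.*

**Proof of Lemma 2.** Split $I$ into residue classes modulo $r\mathbb Z^2$, where the integer $r$ exceeds the diameter of $\Lambda\cup\partial\Lambda$. Enumerate one class as $t_1,t_2,\dots$, and let $\mathcal H_i$ be generated by the field outside $\bigcup_{l>i}(t_l+\Lambda)$.

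The $i$-th summand is $\mathcal H_i$-measurable and bounded by $2$. By Lemma 1, given $\mathcal H_{i-1}$, it has mean zero and variance at most $M^{|\Lambda|}\int\psi^2$. Bernstein's inequality for martingales [15], applied to each class, gives the first claim. The second follows because $\psi^2\le\psi$ and $\rho_\Lambda$ is bounded. □

We call the sum of the integrals in Lemma 2 the *compensator*. For $\Lambda=A$ and $I=I_T$, it equals $n\int\psi f_T$.

Let $\mathcal G=\{0,n^{-3},\dots,1\}^{1+a}$. Taking $\lambda=C\log n$, we can apply Lemma 2 w.h.p. to all points, or pairs of points, of $\mathcal G$ at once. In particular, w.h.p. no grid interval of $S$ contains more than $C\log n$ of the $X_t$. Also $K_t$ is $C/b$-Lipschitz, $b\ge1/n$, and $F$ is Lipschitz. Rounding $(x,y)$ to $\mathcal G$ therefore changes each unnormalized sum below by $O(\log n)$, and the bounds extend to all $(x,y)$.

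Put
$$N(y)=\frac1m\sum_tK_t(y),\qquad Q(y,y')=\frac1m\sum_tK_t(y)K_t(y'),\qquad D_b(y)=\{z:y-bz\in S^a\}.$$

**Lemma 3.** *There are $c_0,C_0>0$ such that the following hold w.h.p., uniformly in $x,y,y'$, with deterministic $o(\cdot)$ bounds.*

1. *$c_0\le N(y)\le C_0$, $\ c_0\le Q(y,y)\le C_0$, and $m^{-1}\sum_tK_t(y)\|Y_t-y\|\le C(b+\ell^2)$.*
2. *$N(y)=f_T(y)\int_{D_b(y)}W+o(1)$, $\ Q(y,y)=f_T(y)\int_{D_b(y)}W^2+o(1)$, and*
$$Q(y,y')\le C\int W(z)\,W\big(z+(y'-y)/b\big)\,dz+o(1).$$
3. *If $\nabla_yF$ is continuous, then $\bar F_T(x|y)-F(x|y)=-b\,\nabla_yF(x|y)\cdot\mu(D_b(y))+o(b+\ell)$.*

**Proof of Lemma 3.** By Lemma 2, $N(y)$ is within $C\ell$ of $\int_{D_b(y)}W(z)f_T(y-bz)\,dz$, and similarly for $Q$. Each $D_b(y)$ contains a unit cube with a vertex at $0$, so $\int_{D_b(y)}W$ and $\int_{D_b(y)}W^2$ are bounded below. The bounds on $f_T$ give the first two claims of part 1. Together with equicontinuity, they give part 2. The last claim of part 1 follows from Lemma 2, since the summand has integral at most $Cb^{a+1}$.

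For part 3, apply Lemma 2 to $K_t(y)(F(x|Y_t)-F(x|y))$, whose square has integral at most $Cb^{a+1}$. After division by $m$, the deviation is $O(\sqrt b\,\ell+\ell^2)=o(\ell)$, and the compensator is
$$\int_{D_b(y)}W(z)\big(F(x|y-bz)-F(x|y)\big)f_T(y-bz)\,dz=-b\,f_T(y)\,\nabla_yF(x|y)\cdot\int_{D_b(y)}zW(z)\,dz+o(b).$$
The last step uses uniform continuity and domination by $\|z\|W(z)$. It remains to divide by $N(y)$. □

Let $\mathcal F_t=\sigma(X_s:s\notin t+A_0)$, and let $\mathbb E_t$ be the conditional expectation given $\mathcal F_t$, computed with $\rho_{A_0}$. The next lemma is the only place where the two cases of (H3) are treated separately.

**Lemma 4.** *There are random variables $R_T\ge0$, with $\mathbb ER_T\le Cn^{-c}$ and $R_T\to0$ a.s., that have the following property. If $\int\psi(x,y')\varphi(x|y')\,dx=0$ for all $y'$, and $|\psi(x,y')|\le W((y-y')/b)$ for some fixed $y$, then*
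$$\Big|\sum_t\mathbb E_t\psi(X_t,Y_t)\Big|\le\sqrt m\,R_T.$$

**Proof of Lemma 4.** Write $\rho_t(x,y')=\rho_{A_0}(x,y'|X_{t+\partial A_0})$ and
$$e_t(x,y')=\rho_t(x,y')-\varphi(x|y')\int\rho_t(x',y')\,dx'.$$
Then $\mathbb E_t\psi(X_t,Y_t)=\int\psi e_t$. In case (a), $\varphi(\cdot|Y_t)$ is the density of $X_t$ given all the other sites. So $e_t=0$ almost everywhere, and we take $R_T=0$.

In case (b), Hölder's inequality allows us to take
$$R_T=Cn^{-1/2}b^{a(1/2-1/\tau)}\Big\|\sum_te_t\Big\|_{L^\tau(S^{1+a})}.$$
For fixed $(x,y')$, $e_t(x,y')$ is a bounded centered local function. By (H3) and Fubini's theorem, $\mathbb E\|\sum_{t\in I}e_t\|_\tau^\tau\le C|I|^{\tau H}$ for every rectangle $I$.

The rectangles $I_T$ share a corner. One with sides at most $2^i$ and $2^j$ is a disjoint union of dyadic rectangles, with at most one of each shape $2^k\times2^l$. So the maximum of $\|\sum_{t\in I_T}e_t\|_\tau$ over these $T$ has $L^\tau(\mathbb P)$ norm at most
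$$C\sum_{k\le i,\,l\le j}\big(2^{i+j-k-l}\,2^{(k+l)\tau H}\big)^{1/\tau}\le C2^{(i+j)H}.$$
By the condition on $H$, the maximum of $R_T$ over the rectangles with sides in $(2^{i-1},2^i]$ and $(2^{j-1},2^j]$ has expectation at most $C2^{-c(i+j)}$. This is summable, and both claims follow. □

Now define
$$Z(x,y)=\frac1{\sqrt m}\sum_tK_t(y)\big(\mathbf 1_{X_t\le x}-F(x|Y_t)\big),\qquad G(x,y)=\frac1{\sqrt m}\sum_tK_t(y)B_t(F(x|y)).$$
On the event of Lemma 3, we have $\sqrt m(F_T-\bar F_T)=Z/N$ and $\sqrt m\Delta_T^*=\sup|G|/N$. Lemmas 2 and 4 give, w.h.p.,
$$\sup|Z|\le C\sqrt{\log n}+R_T.\tag{4.1}$$
Since $(K_t(y)-K_t(y'))^2\le Cb^{-1}\|y-y'\|(K_t(y)+K_t(y'))$ and $F$ is Lipschitz, part 1 of Lemma 3 gives
$$\mathbb E^*G(x,y)^2\le C,\qquad \mathbb E^*\big(G(x,y)-G(x',y')\big)^2\le C\big(|x-x'|+\|y-y'\|/b\big).\tag{4.2}$$

Let $\tilde N$ be $N$ truncated to $[c_0,C_0]$, so that $\tilde N=N$ w.h.p. The following result is proved in Section 5.

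**Proposition 1.** *Let $d$ be a deterministic function on $\mathcal G$ with $|d|\le\log n$. Put*
$$\Theta=\max_{\mathcal G}|Z/\tilde N+d|,\qquad\Theta^*=\max_{\mathcal G}|G/\tilde N+d|,\qquad\bar q_\alpha=\inf\{z:\mathbb P^*(\Theta^*\le z)\ge\alpha\}.$$
*There is $c>0$ such that, for large $T$ and all $\alpha\in(0,1)$,*
$$\mathbb P(\Theta\le\bar q_\alpha+n^{-c})\ge\alpha-n^{-c},\qquad\mathbb P(\Theta\le\bar q_\alpha-n^{-c})\le\alpha+n^{-c}.$$

### 4.2 Proof of Theorem 2

By (H4) and Lemma 3, w.h.p.,
$$|\bar F_T-F|\le L\sum_tw_t(y)\|Y_t-y\|\le C(b+\ell^2).\tag{4.3}$$
With (4.1), this proves part 1. For continuous $h$, put
$$\Delta_T^h=\sup_{x,y}\big|F_T(x|y)-\bar F_T(x|y)-b\,h(x,y)\cdot\mu(D_b(y))\big|.$$
We shall prove that
$$\Delta_T^h=\Gamma_T(h)+o(\ell+b\|h\|_\infty)\quad\text{a.s.}\tag{4.4}$$
Part 2 then follows from the case $h=0$, the identity $\max_xF(1-F)=1/4$, and (4.3). Part 3 follows from the case $h=\nabla_yF$ and part 3 of Lemma 3.

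**Step 1: geometry.** Fix $R\ge1$. For $y\in S^a$, let $\Phi_R(y)$ be the face obtained by fixing, at the nearest endpoint, each coordinate within $Rb$ of $\{0,1\}$. We use two observations.

- The point $y$ is within $O(Rb)$ of $\Phi_R(y)$, and $D_b(y)$ coincides on $[-R,R]^a$ with an element of $\mathcal D(\Phi_R(y))$.
- Conversely, let $D\in\mathcal D(\Phi)$ have parameters $\theta_i$. Suppose that the fixed coordinates of $y$ are at distances $b\min(\theta_i,R)$ from those of $\Phi$, and that its free coordinates lie in $[Rb,1-Rb]$. Then $D_b(y)$ and $D$ coincide on $[-R,R]^a$.

For two such sets that coincide on $[-R,R]^a$, the values of $V$ and $\mu$ differ by at most some $\varepsilon_R$, with $\varepsilon_R\to0$ as $R\to\infty$. In particular,
$$\sup_{x,y}|h(x,y)\cdot\mu(D_b(y))|\to\max_\Phi\sup_{D\in\mathcal D(\Phi)}\sup_{x\in S,\,y\in\Phi}|h(x,y)\cdot\mu(D)|.$$
With (4.1), this proves (4.4) when $b\|h\|_\infty/\ell\to\infty$. By (H2), the only other possibility is $b\|h\|_\infty=O(\ell)$, which we now assume. We take
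$$d(x,y)=-\sqrt m\,b\,h(x,y)\cdot\mu(D_b(y))=O(\sqrt{\log n}).$$
Rounding to $\mathcal G$ changes $h$, $\mu(D_b(y))$ and $V(D_b(y))$ by $o(1)$. Hence $\sqrt m\Delta_T^h=\Theta+o(\sqrt{\log n})$ w.h.p.

**Step 2: the Gaussian maximum.** We show that, on the event of Lemma 3,
$$\mathbb E^*\Theta^*=\sqrt m\,\Gamma_T(h)+o(\sqrt{\log n}).\tag{4.5}$$
Let $\sigma^2(x,y)=\mathbb E^*G(x,y)^2$. By Lemma 3,
$$\frac{\sigma^2(x,y)}{N(y)^2}=\frac{F(x|y)(1-F(x|y))\,V(D_b(y))}{f_T(y)}+o(1).\tag{4.6}$$

*Upper bound.* Fix $\varepsilon>0$. The process $G/(\sigma+\varepsilon)$ has variance at most $1$, and its canonical distance is at most $2/\varepsilon$ times that of $G$. By (4.2) and (G1), the supremum of its absolute value over the product of $S$ and a cube of side $b$ has expectation at most $C_\varepsilon$.

The set $\{y:\Phi_R(y)=\Phi\}$ is covered by $C_Rb^{-\dim\Phi}$ such cubes. By (G2) and a union bound, with $\mathbb P^*$-probability tending to one, we have for all $(x,y)$
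$$|G(x,y)|\le(\sigma(x,y)+\varepsilon)\Big(\sqrt{2\dim(\Phi_R(y))\log(1/b)}+(\log n)^{1/4}+C_\varepsilon\Big).$$
By (4.6), Step 1 and equicontinuity, this implies
$$\Theta^*\le\sqrt m\,\Gamma_T(h)+C(\varepsilon+\sqrt{\varepsilon_R}+o(1))\sqrt{\log n}.$$
By (G2), $\Theta^*-\mathbb E^*\Theta^*$ is bounded in probability, so the same bound holds for $\mathbb E^*\Theta^*$. We then let $\varepsilon\to0$ and $R\to\infty$.

*Lower bound.* Take a face $\Phi$ of dimension $j$, a set $D\in\mathcal D(\Phi)$, $x\in S$ and $\bar y\in\Phi$. Choose $k$ points as in the second observation of Step 1, within $O(1/\log n)$ of $\bar y$ and at mutual distances at least $b\log n$. A lattice in the free coordinates gives $\log k=j\log(1/b)+o(\log n)$, with $k=1$ if $j=0$. Round these points and $x$ to the grid.

At these points, the variances of $G/N$ are $s^2+O(\varepsilon_R)+o(1)$, where
$$s^2=F(x|\bar y)(1-F(x|\bar y))V(D)/f_T(\bar y).$$
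The covariances are $o(1)$ by part 2 of Lemma 3, because the autocorrelation of $W\in L^2$ vanishes at infinity. Comparing with independent variables through (G3), the expected maximum of $G/N$ over these points is at least
$$s\sqrt{2j\log(1/b)}-C(\sqrt{\varepsilon_R}+o(1))\sqrt{\log n}.$$
The same is true of $-G/N$. At all these points,
$$d=-\sqrt m\,b\,h(x,\bar y)\cdot\mu(D)+(O(\varepsilon_R)+o(1))\sqrt{\log n}.$$
We use $G$ or $-G$ according to the sign of the leading term. The estimates are uniform in $(\Phi,D,x,\bar y)$, so taking the supremum and letting $R\to\infty$ proves (4.5).

**Step 3: geometric subsequences.** For $\alpha=(\log n)^{-3}$ and $\alpha=1-(\log n)^{-3}$, (G2) gives $|\bar q_\alpha-\mathbb E^*\Theta^*|\le C\sqrt{\log\log n}$ w.h.p. By Proposition 1 and (4.5), for every $\varepsilon>0$ and all large $T$,
$$\mathbb P\big(|\Delta_T^h-\Gamma_T(h)|>\varepsilon\ell\big)\le3(\log n)^{-3}.$$
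Fix $\lambda\in(1,2)$, and let $\mathcal T_\lambda$ be the set of $T$ for which the sides of $I_T$ have the form $\lfloor\lambda^i\rfloor$ and $\lfloor\lambda^j\rfloor$. Since $\sum_{i,j\ge1}(i+j)^{-3}<\infty$, (4.4) holds along $\mathcal T_\lambda$.

**Step 4: all windows.** Given $T$, let $T'$ be the largest element of $\mathcal T_\lambda$ with $I_{T'}\subset I_T$. Primes refer to $T'$. We write $\varepsilon(\lambda)$ for any quantity whose absolute value has a $\limsup$, as $T\to\infty$, that tends to $0$ as $\lambda\downarrow1$. The ratios $n'/n$ and $b'/b$ are $1+\varepsilon(\lambda)$.

Let $\psi_b(X_t,Y_t)$ be the summand in $\sqrt mZ(x,y)$. Then
$$\sqrt mZ-\sqrt{m'}Z'=\sum_{t\in I_T\setminus I_{T'}}\psi_b(X_t,Y_t)+\sum_{t\in I_{T'}}(\psi_b-\psi_{b'})(X_t,Y_t).$$
We have $(n-n')\int\psi_b^2\le\varepsilon(\lambda)m$. Since dilations are continuous in $L^2$, also $n'\int(\psi_b-\psi_{b'})^2\le\varepsilon(\lambda)m$. The two compensators add up to the difference of those of $\sqrt mZ$ and $\sqrt{m'}Z'$. By Lemmas 2 and 4, w.h.p.,
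$$\sup|\sqrt mZ-\sqrt{m'}Z'|\le\varepsilon(\lambda)\sqrt{m\log n}+C\log n+C\sqrt m(R_T+R_{T'}).$$

Next, $\|f_T-f_{T'}\|_\infty=\varepsilon(\lambda)$ and $D_{b'}(y)=(b/b')D_b(y)$. By the continuity of dilations in $L^1$ and Lemma 3, both $\mu(D_b(y))-\mu(D_{b'}(y))$ and $N(y)-N'(y)$ are $\varepsilon(\lambda)$, uniformly in $y$. With (4.1), this shows that almost surely
$$|\Delta_T^h-\Delta_{T'}^h|+|\Gamma_T(h)-\Gamma_{T'}(h)|\le\varepsilon(\lambda)\,\ell.$$
Letting $\lambda\downarrow1$ along a sequence proves (4.4). □

### 4.3 Proof of Theorem 3

Take $d=0$. Rounding gives $|\sqrt m\Delta_T^\circ-\Theta|\le C\log n/\sqrt m$ w.h.p. By (4.2) and (G1), we also have, w.h.p.,
$$\mathbb E^*\sup|G|\le C\sqrt{\log n},\qquad\mathbb E^*|\sqrt m\Delta_T^*-\Theta^*|\le C\sqrt{\log n}/n.\tag{4.7}$$

We claim that on the same event, for $1/n\le\varepsilon\le1$,
$$\sup_z\mathbb P^*(z\le\Theta^*\le z+3\varepsilon)<\omega:=C\sqrt\varepsilon\log n.\tag{4.8}$$
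For $z\le\sqrt\varepsilon$, use one grid point where $F$ is close to $1/2$. Its variance is bounded below, so $\mathbb P^*(\Theta^*\le4\sqrt\varepsilon)\le C\sqrt\varepsilon$. For $z>\sqrt\varepsilon$, discard the variables $\pm G/N$ whose standard deviation is below $c\sqrt{\varepsilon/\log n}$. If $c$ is small, they are all below $\sqrt\varepsilon$ with probability at least $1-1/n$. Applying (G4) to the remaining variables gives (4.8).

Choose $\varepsilon=n^{-c}$ larger than $n^{-1/3}$, than $C\log n/\sqrt m$, and than the error in Proposition 1. By (4.7) and Markov's inequality,
$$\bar q_{\alpha-\varepsilon}-\varepsilon\le\sqrt m\,q_\alpha\le\bar q_{\alpha+\varepsilon}+\varepsilon.$$
By (4.8), $\bar q_{\gamma+\omega}\ge\bar q_\gamma+3\varepsilon$ for every level $\gamma$. Therefore, w.h.p.,
$$\bar q_{\alpha-\varepsilon-\omega}+2\varepsilon\le\sqrt m\,q_\alpha\le\bar q_{\alpha+\varepsilon+\omega}-2\varepsilon.$$
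Proposition 1 now yields $|\mathbb P(\Delta_T^\circ\le q_\alpha)-\alpha|\le2\varepsilon+\omega+Cn^{-3}$. If one of the two levels falls outside $(0,1)$, the corresponding half of this bound is trivial. This proves part 1.

If $\delta>1/(a+2)$, then (4.3) gives $\sqrt m|\Delta_T-\Delta_T^\circ|\le n^{-c}$ w.h.p., and the same argument proves part 2. The coverage in part 3 follows from part 1 and (4.3). The bound on the width follows from (4.3) and $q_\alpha\le\mathbb E^*\Delta_T^*/(1-\alpha)\le C\ell/(1-\alpha)$.

Neither this proof nor that of Proposition 1 uses parts 2 and 3 of Lemma 3. In case (a) we have $R_T=0$, so the constants depend only on the stated quantities. □

## 5 A tool for the proofs: Gaussian comparison with a random covariance

We combine Gaussian interpolation for a smoothed maximum, as in [5], with conditional centering, as in [8]. The additional point is that the covariance and the threshold may depend on the data. They need not concentrate, provided that resampling one block changes them very little.

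In this section, $|\cdot|$ denotes the largest absolute entry of a vector or matrix. For $\beta\ge1$ and $s\in\mathbb R^J$, put
$$g(s)=\Big(1+\sum_je^{\beta s_j}\Big)^{-1},\qquad\pi_j=e^{\beta s_j}g,\qquad u_j=g\pi_j.$$
Then $\sum_j\pi_j\le1$, and
$$\partial_jg=-\beta u_j,\qquad\partial_k\pi_j=\beta\pi_j(\delta_{jk}-\pi_k),\qquad\partial_ku_j=\beta u_j(\delta_{jk}-2\pi_k).$$
Let $\Psi(s,\Omega)$ and $U_j(s,\Omega)$ be the expectations of $g$ and $u_j$ under the Gaussian law with mean $s$ and covariance $\Omega$. With derivatives taken in $s$, we obtain
$$\partial_j\Psi=-\beta U_j,\qquad\sum_jU_j\le1,\qquad\sum_k|\partial_kU_j|\le3\beta U_j,\qquad\sum_{k,l}|\partial_{kl}U_j|\le13\beta^2U_j.\tag{5.1}$$

Along a segment with velocity $(\dot s,\dot\Omega)$, Gaussian integration by parts shows that the derivative of $\Psi$ or $U_j$ is obtained by applying $\sum_k\dot s_k\partial_k+\frac12\sum_{k,l}\dot\Omega_{kl}\partial_{kl}$. This holds for singular covariances too. Hence
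$$|\dot U_j|\le\big(3\beta|\dot s|+7\beta^2|\dot\Omega|\big)U_j,\qquad|\dot\Psi|\le\big(\beta|\dot s|+2\beta^2|\dot\Omega|\big)\sum_jU_j.\tag{5.2}$$

**Theorem 4.** *Let $X$ be any random element. For $t$ in a finite set, let $\mathcal F_t\subset\sigma(X)$, and let $X^t$ be a conditionally independent copy of $X$ given $\mathcal F_t$. Let $\xi_t,\nu\in\mathbb R^J$ and a covariance matrix $\Omega$ be bounded measurable functions of $X$, with $\mathbb E(\xi_t|\mathcal F_t)=0$. Put*
$$\Xi=\sum_t\xi_t,\qquad\hat\Omega_{jk}=\sum_t\xi_{t,j}\big(\Xi_k-\mathbb E(\Xi_k|\mathcal F_t)\big).$$
*A superscript $t$ denotes evaluation at $X^t$. Suppose that for some $\eta\le1/\beta$, almost surely and for all $t$,*
$$|\Xi-\Xi^t|\le\eta,\qquad|\Omega-\Omega^t|\le\eta^2,\qquad|\nu-\nu^t|\le\beta\eta^2.$$
*Then, with a universal constant $C$,*
$$\big|\mathbb Eg(\Xi-\nu)-\mathbb E\Psi(-\nu,\Omega)\big|\le C\Big(\beta^2\,\mathbb E|\hat\Omega-\Omega|+\beta^3\eta^2\,\mathbb E\max_j\sum_t|\xi_{t,j}|\Big).$$

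**Proof of Theorem 4.** Let $P_\theta=(\sqrt\theta\,\Xi-\nu,(1-\theta)\Omega)$ for $0\le\theta\le1$. For $0<\theta<1$,
$$\frac d{d\theta}\mathbb E\Psi(P_\theta)=\frac1{2\sqrt\theta}\sum_{t,j}\mathbb E\big[\xi_{t,j}\,\partial_j\Psi(P_\theta)\big]-\frac12\sum_{j,k}\mathbb E\big[\Omega_{jk}\,\partial_{jk}\Psi(P_\theta)\big].$$
By conditional independence and centering, $\mathbb E[\xi_{t,j}\,\partial_j\Psi(P_\theta^t)]=0$. We subtract this quantity from each term of the first sum.

By (5.2) and Gronwall's lemma, $U_j\le e^{13}U_j(P_\theta)$ at every point whose mean is within $2\eta$, and whose covariance is within $\eta^2$, of those of $P_\theta$. We pass from $P_\theta$ to $P_\theta^t$ by changing first $\Xi$, then $\nu$, then $\Omega$. We use a second order Taylor expansion for the first change and (5.2) for the other two. This gives
$$\Big|\partial_j\Psi(P_\theta)-\partial_j\Psi(P_\theta^t)-\sqrt\theta\sum_k(\Xi_k-\Xi_k^t)\,\partial_{jk}\Psi(P_\theta)\Big|\le C\beta^3\eta^2U_j(P_\theta).$$
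Since $\mathbb E(\Xi^t|X)=\mathbb E(\Xi|\mathcal F_t)$, the linear terms produce $\hat\Omega$. By (5.1),
$$\Big|\frac d{d\theta}\mathbb E\Psi(P_\theta)\Big|\le\frac32\beta^2\,\mathbb E|\hat\Omega-\Omega|+\frac{C\beta^3\eta^2}{\sqrt\theta}\,\mathbb E\max_j\sum_t|\xi_{t,j}|.$$
Integrating over $\theta$ completes the proof. □

**Proof of Proposition 1.** We index the coordinates by $j=(\iota,x,y)\in\{-1,1\}\times\mathcal G$, so that $J\le n^C$. Let $X^t$ be obtained by redrawing the block $t+A_0$ from $\rho_{A_0}$. Put
$$\zeta_{t,j}=\frac{\iota}{\sqrt m}K_t(y)\big(\mathbf 1_{X_t\le x}-F(x|Y_t)\big),\qquad\xi_t=\zeta_t-\mathbb E_t\zeta_t.$$
Let $\Omega$ be the conditional covariance of $(\iota G(x,y))_j$ given $X$. For $k=(\iota',x',y')$ and $r(u,u')=u\wedge u'-uu'$, we have
$$\Omega_{jk}=\iota\iota'\,Q(y,y')\,r\big(F(x|y),F(x'|y')\big).$$
Redrawing a block affects a bounded number of summands. Thus
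$$|\Xi-\Xi^t|\le C/\sqrt m,\qquad|\Omega-\Omega^t|+\sup_y|\tilde N(y)-\tilde N^t(y)|\le C/m.\tag{5.3}$$
Also $|\mathbb E_t\zeta_{t,j}|\le Cb^a/\sqrt m$, so that $|\xi_{t,j}|\le(K_t(y)+Cb^a)/\sqrt m$. By Lemma 3, $\mathbb E\max_j\sum_t|\xi_{t,j}|\le C\sqrt m$.

**Step 1: the covariance.** We show that $\mathbb E|\hat\Omega-\Omega|\le Cn^{-c_1}$ for some $c_1>0$. The variable $\xi_s$ is $\mathcal F_t$-measurable unless $s-t$ belongs to a fixed finite set $\Lambda$. Hence
$$\hat\Omega_{jk}=\sum_t\xi_{t,j}\xi_{t,k}+\sum_t\ \sum_{s\in I_T,\ s-t\in\Lambda\setminus\{0\}}\xi_{t,j}(\xi_{s,k}-\mathbb E_t\xi_{s,k}).\tag{5.4}$$

We begin with the second sum. Since $W$ is Lipschitz, it is at least $W(z)/2$ on a ball of radius $cW(z)$ around $z$. The moment condition then gives $W(z)\le C(1+\|z\|)^{-1/(a+1)}$. So the integral of $K_s(y')$ over any single one of its $a$ variables is at most $Cb_1$, where $b_1=b^{1/(a+1)}$.

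It follows that $\mathbb E_tK_s(y')\le K_s(y')+Cb_1$: either $K_s(y')$ is $\mathcal F_t$-measurable, or at least one of its variables is integrated against a bounded density. The second sum in (5.4) is therefore at most
$$\frac Cm\sum_{u\in\Lambda\setminus\{0\}}\sum_t(K_t(y)+b^a)(K_{t+u}(y')+b_1)$$
in absolute value. Since $u+A\ne A$, some variable of $K_{t+u}(y')$ does not occur in $K_t(y)$. Integrating over this variable first shows that each summand has integral at most $Cb^ab_1$. By Lemma 2, the last display is at most $C(b_1+\ell^2)$ w.h.p., for all $j,k$.

In the first sum of (5.4), replacing $\xi$ by $\zeta$ costs at most $Cb^a$ w.h.p. Moreover,
$$\zeta_{t,j}\zeta_{t,k}=\frac{\iota\iota'}mK_t(y)K_t(y')\Big\{\chi(X_t,Y_t)+r\big(F(x|Y_t),F(x'|Y_t)\big)\Big\},$$
where $|\chi|\le2$ and $\chi(\cdot,y'')$ has mean zero under $\varphi(\cdot|y'')$ for every $y''$. By Lemmas 2 and 4, the terms in $\chi$ add up to $O(\ell+R_T/\sqrt m)$ w.h.p. Since $r$ is Lipschitz, (H4) and Lemma 3 show that the other terms add up to $\Omega_{jk}+O(b+\ell^2)$ w.h.p.

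Thus $|\hat\Omega-\Omega|\le C(b_1+\ell+R_T)$ w.h.p. Since $|\hat\Omega-\Omega|\le Cn$ always, the claim follows.

**Step 2: a stable threshold.** Let $\beta=n^{c_2}$ with $c_2>0$ small, and put $\nu_j(z)=\tilde N(y)(z-\iota d(x,y))$. The function $z\mapsto\Psi(-\nu(z),\Omega)$ increases from $0$ to $1$, with derivative at least $c_0\beta\sum_jU_j$. For $\gamma\in(0,1)$, let $z_\gamma$ be the point where it equals $\gamma$, truncated to $[-\beta,\beta]$.

Move $(\tilde N,\Omega)$ linearly to $(\tilde N^t,\Omega^t)$. By (5.2) and (5.3), for fixed $|z|\le\beta$, the derivative of $\Psi(-\nu(z),\Omega)$ along this path is at most $C\beta^2m^{-1}\sum_jU_j$ in absolute value. The factor $\sum_jU_j$ cancels in the implicit function theorem, so the root moves at speed at most $C\beta/m$ while it is in $[-\beta,\beta]$. Therefore $|z_\gamma-z_\gamma^t|\le C\beta/m$, and the vector $\nu=\nu(z_\gamma)$ satisfies $|\nu-\nu^t|\le C\beta/m$.

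Theorem 4 now applies with $\eta=C/\sqrt m$. If $c_2$ is small enough, then uniformly in $\gamma$,
$$\big|\mathbb Eg(\Xi-\nu(z_\gamma))-\mathbb E\Psi(-\nu(z_\gamma),\Omega)\big|\le C\big(\beta^2n^{-c_1}+\beta^3m^{-1/2}\big)\le1/\beta.\tag{5.5}$$

**Step 3: removing the smoothing.** For $s\in\mathbb R^J$, let $\mathcal M(s)=\max_j\big(s_j/\tilde N(y)+\iota d(x,y)\big)$. With $\varepsilon_0=C\log n/\beta$ and $C$ large, the definition of $g$ gives
$$\mathbf 1_{\mathcal M(s)\le z-\varepsilon_0}-\frac1n\le g(s-\nu(z))\le\mathbf 1_{\mathcal M(s)\le z+\varepsilon_0}+\frac1n.\tag{5.6}$$
In particular,
$$\mathbb P^*(\Theta^*\le z-\varepsilon_0)-\frac1n\le\Psi(-\nu(z),\Omega)\le\mathbb P^*(\Theta^*\le z+\varepsilon_0)+\frac1n.\tag{5.7}$$

We have $\Theta^*\ge0$, and by (4.2), $\mathbb P^*(\Theta^*>\beta/2)\le1/n$ w.h.p. So for $3/n\le\gamma\le1-3/n$, the truncation is inactive w.h.p., and then $\Psi(-\nu(z_\gamma),\Omega)=\gamma$. From (5.5) and (5.6),
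$$\mathbb P(\mathcal M(\Xi)\le z_\gamma+\varepsilon_0)\ge\gamma-C/\beta,\qquad\mathbb P(\mathcal M(\Xi)\le z_\gamma-\varepsilon_0)\le\gamma+C/\beta.$$

For $5/n\le\alpha\le1-5/n$, (5.7) gives $z_{\alpha-2/n}-\varepsilon_0\le\bar q_\alpha\le z_{\alpha+2/n}+\varepsilon_0$ w.h.p. Hence
$$\mathbb P(\mathcal M(\Xi)\le\bar q_\alpha+2\varepsilon_0)\ge\alpha-C/\beta,\qquad\mathbb P(\mathcal M(\Xi)\le\bar q_\alpha-2\varepsilon_0)\le\alpha+C/\beta.$$
These bounds extend to the remaining values of $\alpha$ by monotonicity. Finally, $|\mathcal M(\Xi)-\Theta|\le R_T/c_0$ by Lemma 4. Since $\mathbb ER_T\le Cn^{-c}$, Markov's inequality completes the proof. □
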